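# The Exchange Rate Between Duels and Rewards: Minimax Fusion in Adversarial and Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much dueling feedback is worth to a bandit learner whose environment changes in every round. Each round provides one noisy reward and up to $m$ noisy duels. The duels agree with the rewards only in order, with a margin of at least $\gamma\cdot\text{gap}^{\kappa}$, and no link function is assumed. We characterize the minimax regret up to logarithmic factors for any number of arms $K$, policies $N\ge K$, rounds $T$ and duels $m$, any margin, and any weighting of reward and dueling regret. Up to these factors, average reward regret $\varepsilon$ is attainable exactly when either $T\gtrsim K\log N/\varepsilon^2$, or
$$T\gtrsim \frac{\log N}{\varepsilon^{3}}\qquad\text{and}\qquad mT\gtrsim \frac{K\log N}{\varepsilon^{2}}\cdot\frac{1}{\gamma^{2}\varepsilon^{\max\{1,2\kappa\}}}.$$
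Fusion can therefore remove the number of arms from the number of rewards needed, and it can have sublinear regret where each feedback type alone has linear regret. The algorithm passes its single reward to other arms along a locally computed, almost sorted cycle.

## 1 Introduction

A comparison tells a learner which of two options is better, and a rating tells it how good one option is. Recommendation and language model alignment collect both. Wang et al. (2025) formalized their joint use as the *dueling-reward multi-armed bandit* (DR-MAB), in which dueling probabilities and reward means share an ordering and nothing else. In a stationary environment, they showed that fusion amounts to exploring each suboptimal arm through whichever feedback is cheaper for it. They named fusion in general online learning as the larger goal.

In the motivating applications, each round brings a new user, prompt or annotator. Each user's comparisons may agree with that user's rewards, but this agreement does not survive averaging. An arm can win most duels narrowly and lose the others badly. Duels then cannot certify that an arm has low total reward, so elimination and decomposition no longer apply. Indeed, rankings alone give linear regret (Liu et al., 2026), and rewards alone give regret of order $\sqrt{KT}$ (Auer et al., 2002). This paper answers the following questions.

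*When duels agree with rewards only in order, and only within a round, can fusion achieve something that neither feedback can? How many duels is one reward worth?*

**Technical challenges.** The map from ranks to values changes in every round, and the learner sees it at one point, through one noisy bit. It can never be estimated. The learner also cannot afford to sort the arms. Finally, close arms are expensive to separate, while treating them as tied distorts their values.

### 1.1 Contributions

**Table 1.** Minimax reward regret against the best of $K$ arms, for constant $\gamma$. Logarithms and the cap at $T$ are omitted.

| Feedback per round | Regret | Reference |
|---|---|---|
| Rankings only | $T$ | Liu et al. (2026); Cor. 2.4 |
| One reward only | $\sqrt{KT}$ | Auer et al. (2002) |
| One reward and the full ranking | $\min\{\sqrt{KT},\,T^{2/3}\}$ | Thms. 2.3, 3.3 |
| One reward and $m$ duels, $\kappa\le\frac12$ | $\min\{\sqrt{KT},\,(1+K/m)^{1/3}T^{2/3}\}$ | Cor. 4.4 |
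| One reward and $m$ duels, $\kappa=1$ | $\min\{\sqrt{KT},\,T^{2/3}+(K/m)^{1/4}T^{3/4}\}$ | Cor. 4.4 |

Section 2 formulates the adversarial and contextual DR-MAB and gives a lower bound. In the hard instances, the law of the duels does not depend on which arm is best. The duels are useful only through their correlation with the reward.

Section 3 presents RankFusion, a simple algorithm for a learner that sees the whole ranking after acting. Its regret against $N$ policies is at most $2T^{2/3}(\ln N)^{1/3}$, whatever the number of arms.

Section 4 presents ChainFusion, which uses only $m$ noisy duels per round. It matches the lower bound up to logarithmic factors in all parameters at once.

Related work is discussed in Appendix A, and all proofs are in Appendices B and C.

## 2 Model Formulation

There are $K\ge2$ arms. In round $t$ they have reward means $\mu_t\in[0,1]^K$ and dueling probabilities $\nu_t(i,j)=1-\nu_t(j,i)\in[0,1]$. Fix known parameters $\gamma\in(0,\frac12]$ and $\kappa\ge0$.

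**Definition 2.1 (Aligned round).** A pair $(\mu,\nu)$ is *aligned* if $\nu(i,j)=\frac12$ whenever $\mu(i)=\mu(j)$, and
$$\nu(i,j)\ge\tfrac12+\gamma\,(\mu(i)-\mu(j))^{\kappa}\qquad\text{whenever }\mu(i)>\mu(j).$$

This is the ordering assumption of Wang et al. (2025) with a quantified margin. The case $\kappa=0$ covers exact duels and duels with bounded error probability. The case $\kappa=1$ covers any unknown link with slope bounded below, such as Bradley–Terry with a bounded temperature that varies between users.

There is a set $\Pi$ of $N\ge K$ policies, and policy $\pi$ recommends arm $\pi_t$ in round $t$. Contextual bandits are the case $\pi_t=\pi(x_t)$, and ordinary bandits are the case of the $K$ constant policies. An adversary fixes the recommendations and an arbitrary sequence of aligned pairs in advance. Round $t$ proceeds as follows.

1. The learner sees the recommendations. It picks an arm $k_t$ and a *slate* $\mathcal S_t$ of $2m$ arms, with repetitions allowed.
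2. It observes a reward $X_t\sim\mathrm{Bernoulli}(\mu_t(k_t))$.
3. It adaptively runs up to $m$ duels among the arms of the slate. In a duel $(i,j)$, the first entry wins with probability $\nu_t(i,j)$, independently of everything else.

**Regret objective.** For a weight $\alpha\in[0,1]$, let
$$R^{(R)}_T(\pi)=\sum_{t=1}^T\big(\mu_t(\pi_t)-\mu_t(k_t)\big),\qquad R^{(D)}_T(\pi)=\sum_{t=1}^T\frac1{2m}\sum_{a\in\mathcal S_t}\Big(\nu_t(\pi_t,a)-\frac12\Big),$$
$$R_T=\max_{\pi\in\Pi}\ \mathbb E\big[\alpha R_T^{(R)}(\pi)+(1-\alpha)R_T^{(D)}(\pi)\big].$$
With $m=1$, constant policies and a constant pair $(\mu,\nu)$, this is the original DR-MAB. Let $R_T^*$ be the infimum over learners of the supremum of $R_T$ over adversaries.

All results are stated through the following rates. Put $\beta=\max\{1,2\kappa\}$, and for $h>0$ define
$$\varphi(h)=h^{-1/3}+\Big(\frac{K}{\gamma^2mh}\Big)^{\frac1{2+\beta}},$$
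$$\rho^{(R)}(h)=\min\Big\{1,\sqrt{K/h},\ \varphi(h)\Big\},\qquad \rho^{(D)}(h)=\min\Big\{1,\sqrt{(1+K/m)/h}\Big\},$$
and $\rho=\alpha\rho^{(R)}+(1-\alpha)\rho^{(D)}$.

### 2.1 Lower Bound

The hard instances have an integer parameter $L\ge1$, a gap $0<\varepsilon\le\frac1{16L}$ and a duel bias $\theta\in(0,\frac12]$. In every round, each arm $j$ independently draws a uniform *type* $z_j=(\ell_j,\xi_j)\in[L]\times\{-1,+1\}$, consisting of a level and a sign. A duel is won by the lexicographically larger type with probability $\frac12+\theta$, and is fair between equal types. In environment $i\in[K]$, the reward means are
$$\mu(j)=\frac14+\frac{2\ell_j-1}{4L}+\varepsilon\,\xi_j\Big(1+\mathbb 1\{z_i=(\ell_j,+1)\}\Big).\tag{1}$$

Thus the two halves of a level move apart when arm $i$ is in the upper half. Arm $i$ has average reward $\frac12+\frac\varepsilon2$, and every other arm has average reward $\frac12$. The reference environment $0$ replaces the indicator in (1) by $\frac1{2L}$.

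Let $\mathbb P_i$ be the law of the learner's randomness and observations over $h$ rounds of environment $i$.

**Lemma 2.2.** For every learner, even one whose duels are not confined to the slate,
$$\frac1K\sum_{i=1}^K\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le2^{11}h\varepsilon^2\left(\frac1K+\frac1L\min\Big\{1,\frac{\theta^2m}{K}\Big\}\right).$$

The first term is the usual information from pulling the best arm. The second is a *product* of the reward information $\varepsilon^2$ and the dueling information $\theta^2m/K$. In the stationary model, these two kinds of information add.

**Theorem 2.3.** For all values of the parameters,
$$R_T^*\ge\frac{2^{-14}}{\sqrt{\ln K}}\ T\rho\Big(\frac{T}{\ln N}\Big).$$
For $\alpha=1$, the bound with $m=\infty$ also holds if the full ranking of the arms is revealed after every round.

**Corollary 2.4.** A learner that observes no rewards has expected reward regret at least $T/64$ on some instance, even with unlimited exact duels.

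## 3 RankFusion: Fusing Reward and Dueling via the Full Ranking

This section takes $\alpha=1$ and supposes that, after acting, the learner sees the arms ranked by $\mu_t$, with ties broken by index. It isolates the reason that one reward is enough.

### 3.1 Algorithm Design of RankFusion

Both of our algorithms run exponential weights over the policies, as Exp4 does (Auer et al., 2002). Given cost vectors $c_s\in[0,\infty)^K$ from earlier rounds, they set
$$w_t(\pi)\propto\exp\Big(-\eta\sum_{s<t}c_s(\pi_s)\Big),\qquad p_t(i)=\sum_{\pi:\,\pi_t=i}w_t(\pi),\tag{2}$$
and draw $k_t\sim p_t$. Arms with $p_t(i)=0$ are recommended by no policy and are ignored. Within a round we drop the index $t$ and condition on the past.

The costs need not be unbiased. It is enough that they are optimistic for each arm and accurate on average under $p$.

**Definition 3.1.** A nonnegative random vector $g$ is a *$(b,V)$-estimate* if $\mathbb E\langle p,g^2\rangle\le V$ and, for every arm $i$ with $p(i)>0$,
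$$\mu(i)-\langle p,\mu\rangle\le\mathbb E\big[\langle p,g\rangle-g(i)\big]+b.$$

RankFusion lays the arms on $[0,1]$ from best to worst, giving arm $i$ an interval $I_i$ of length $p(i)$. It draws $Y$ uniformly from the interval of the pulled arm. It then spreads the observed loss over a window of width $\omega$ just after $Y$:
$$c(i)=\frac{1-X}{\omega}\cdot\frac{|I_i\cap[Y,Y+\omega]|}{p(i)}.\tag{3}$$
An arm is only ever charged the loss of an arm that is at least as good. A single arm may be flattered a great deal, but the errors telescope along the ranking.

### 3.2 Regret Analysis of RankFusion

**Lemma 3.2.** For $\omega\in(0,1]$, the vector (3) is an $(\omega/2,\,1/\omega)$-estimate.

**Theorem 3.3.** With $\omega=\min\{1,(\ln N/T)^{1/3}\}$ and $\eta=\sqrt{2\omega\ln N/T}$, RankFusion satisfies $R_T\le2T^{2/3}(\ln N)^{1/3}$.

## 4 ChainFusion: Fusing Reward and Dueling via Reward Transfer

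### 4.1 High-Level Ideas and Technical Challenges

**Sampling the window.** Draw $n-1$ companions from $p$, sort them together with the pulled arm, and pass the observed loss to the pulled arm's successor in cyclic order. The $n$ arms are exchangeable, so the successor again has law exactly $p$. Its importance weight is therefore known, although the ranking of the $K$ arms is not. Repeating this $q$ times with the same reward gives bias $O(1/n)$ and second moment $O(K/q+n)$.

**The cost of near ties.** A comparison at resolution $1/n$ costs about $\gamma^{-2}n^{2\kappa}$ duels, so sorting at this resolution costs about $\gamma^{-2}n^{1+2\kappa}$. Matching Theorem 2.3 allows only $\gamma^{-2}n^{\max\{1,2\kappa\}}$. Coarser comparisons could place the best policy's arm right after a much worse arm in every round, which would destroy optimism.

We resolve this by examining $u$ undecided arms only at resolution $u/n$. Each link of the cycle receives a *slack* that bounds its possible error. The slacks are subtracted from the transferred losses, and they sum to only $O(\log n)$.

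### 4.2 Algorithm Design of ChainFusion

#### 4.2.1 Chain Construction

Fix $n\ge2$ and arms $A_1,\dots,A_n$, not necessarily distinct. We call the indices in $[n]$ *slots*. To *test* slot $a$ against slot $v$ at resolution $r\in(0,1]$, duel $(A_a,A_v)$ exactly
$$M(r)=\big\lceil2\gamma^{-2}r^{-2\kappa}\ln(4n^3)\big\rceil$$
times, and let $\hat\nu$ be the fraction won by $a$. Declare $a$ *better* if $\hat\nu\ge\frac12+\frac12\gamma r^\kappa$, *worse* if $\hat\nu\le\frac12-\frac12\gamma r^\kappa$, and *undecided* otherwise.

> **Algorithm 1: Chain($\mathcal C$)** for a set of slots $\mathcal C$. The empty set gives the empty list.
>
> 1. Pick a uniform pivot $v\in\mathcal C$. Set $\mathcal U=\mathcal C\setminus\{v\}$ and $\mathcal B=\mathcal W=\emptyset$.
> 2. While $\mathcal U\neq\emptyset$:
>    - Set $u=|\mathcal U|$, and test every slot of $\mathcal U$ against $v$ at resolution $u/n$.
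>    - Move the better slots to $\mathcal B$ and the worse slots to $\mathcal W$.
>    - If now $|\mathcal U|>u/2$, leave the loop.
> 3. Split $\mathcal U$ uniformly at random into $\mathcal U_1,\mathcal U_2$ of sizes $\lceil|\mathcal U|/2\rceil$ and $\lfloor|\mathcal U|/2\rfloor$.
> 4. Return the concatenation of Chain($\mathcal B$), Chain($\mathcal U_1$), $v$, Chain($\mathcal U_2$), Chain($\mathcal W$). Each link created by this concatenation gets slack $\min\{1,2|\mathcal U|/n\}$.

Close the list Chain($[n]$) into a cycle by a link of slack $1$ from its last slot to its first. Let $\sigma(a)$ be the successor of slot $a$, and let $s_a$ be the slack of the link $a\to\sigma(a)$.

The learner needs only $\sigma(1)$ and $s_1$, so it executes the recursion *lazily*. It first runs Steps 1–3 in the calls that contain slot $1$. It then moves to the next nonempty part in cyclic order, and repeatedly enters the first nonempty part until it reaches a pivot. That pivot is $\sigma(1)$. Put
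$$\lambda=\log_2(2n),\qquad Q=224\,\gamma^{-2}n^{\beta}\lambda^3 .$$

**Lemma 4.1.** In an aligned round, the following hold for any $A_1,\dots,A_n$.

1. Always, $\sum_as_a\le1+8\log_2n$.
2. Outside an event $\mathcal F$ of probability at most $1/n$, we have $\mu(A_{\sigma(a)})\le\mu(A_a)+s_a$ for all $a$.
3. With probability at least $1-2/n$, the lazy execution uses at most $Q$ duels.

#### 4.2.2 Reward Transfer

A *transfer* sets $A_1=k_t$, draws $A_2,\dots,A_n$ independently from $p$, and runs the lazy execution. It aborts if it would exceed $Q$ duels. It outputs a recipient and a charge,
$$J=A_{\sigma(1)},\qquad Z=2-X-s_1\in[0,2],$$
except that $Z=0$ after an abort. From $q$ transfers that share $(k_t,X)$ and are otherwise independent, form
$$g^{(R)}(i)=\frac1q\sum_{j=1}^q\frac{Z_j\,\mathbb 1\{J_j=i\}}{p(i)}.\tag{4}$$

**Lemma 4.2.** The vector (4) is an $(8\lambda/n,\ 4K/q+4n)$-estimate.

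#### 4.2.3 Policy Update

Let $h=T/\ln N$ and $n=\lfloor1/\varphi(h)\rfloor$. When $n\ge2$, let $q=\lfloor m/(2Q)\rfloor$. Before the first round, ChainFusion selects the available estimate below with the smallest value of $b+\sqrt{2V^{(R)}/h}$.

| Estimate | $g^{(R)}(i)$ | $(b,V^{(R)})$ |
|---|---|---|
| Null | $0$ | $(1,1)$ |
| Bandit | $(1-X)\mathbb 1\{k_t=i\}/p(i)$ | $(0,K)$ |
| Transfer, if $n\ge2$ and $q\ge1$ | Equation (4) | $(8\lambda/n,\ 4K/q+4n)$ |

To control the dueling regret, it also duels $m'=\lceil m/2\rceil$ independent pairs $(a_j,a_j')\sim p\otimes p$ and sets
$$g^{(D)}(i)=\frac1{m'}\sum_{j=1}^{m'}\frac{\mathbb 1\{a_j=i\text{ and the first entry loses duel }j\}}{p(i)}.$$
Put $V^{(D)}=1+2K/m$ and $V=\big(\alpha\sqrt{V^{(R)}}+(1-\alpha)\sqrt{V^{(D)}}\big)^2$.

> **Algorithm 2: ChainFusion.** Set $\eta=\sqrt{2\ln N/(TV)}$. In each round:
>
> 1. Compute $p_t$ by (2) and draw $k_t\sim p_t$.
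> 2. Draw the $m'$ pairs and place them in the slate. If transfers are used, add $k_t$ and all $q(n-1)$ companions. Fill the remaining places with draws from $p_t$.
> 3. Observe $X_t$, run the duels, and set $c_t=\alpha g_t^{(R)}+(1-\alpha)g_t^{(D)}$.

The algorithm respects the protocol. The transfers use at most $qQ\le m/2$ duels. When they are used, $m\ge2$ and the slate needs at most $m+1+qn\le m+1+m/2\le2m$ places.

### 4.3 Regret Analysis of ChainFusion

**Theorem 4.3.** ChainFusion satisfies $R_T\le101\,\log_2^{3/2}(2T)\cdot T\rho(T/\ln N)$.

Together with Theorem 2.3, this gives the main result.

**Corollary 4.4 (Minimax regret).** Write $d=\ln N$. Up to a universal constant times $\log^{3/2}(2T)\sqrt{\ln K}$, the minimax regret $R_T^*$ equals
$$\alpha\min\left\{T,\ \sqrt{KTd},\ T^{2/3}d^{1/3}+T\Big(\frac{Kd}{\gamma^2mT}\Big)^{\frac1{\max\{3,\,2+2\kappa\}}}\right\}+(1-\alpha)\min\left\{T,\sqrt{\Big(1+\frac Km\Big)Td}\right\}.$$

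**Fusion can succeed where both parts fail.** Take $\alpha=1$, $N=K=T$, $\kappa\le\frac12$ and $m\ge K/\gamma^2$. Rewards alone force regret $\Omega(T)$, and so do duels alone. ChainFusion has regret $\tilde O(T^{2/3})$.

**The exchange rate.** A bandit learner needs about $Kd/\varepsilon^2$ rewards to reach average regret $\varepsilon$. All but about $d/\varepsilon^3$ of them can be replaced by duels, at a price of $\gamma^{-2}\varepsilon^{-\beta}$ duels each, and no better price is possible. For constant $\gamma$ and $\kappa\le\frac12$, noisy duels are as good as exact ones. Beyond $\kappa=\frac12$, near ties set the price.

**One duel per round is not enough.** For $m=1$, the rate is $\min\{T,\sqrt{KTd}\}$ for every $\alpha$. When $T\ge Kd$, duels can improve the reward term only once $\gamma^2m$ exceeds $(T/(Kd))^{\beta/2}$.

**Bradley–Terry duels pay the full price.** For $\kappa=1$, the term involving $m$ is forced by the instances (1) with $L=1$. Their rounds have two reward levels, at distance $2\varepsilon$ or $4\varepsilon$, with the same dueling probability in both cases. These are Bradley–Terry duels whose temperature takes two values in ratio $2$.

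**Misaligned feedback.** Suppose that $\nu_t$ is aligned only with some $\mu_t'\in[0,1]^K$ satisfying $\|\mu'_t-\mu_t\|_\infty\le\zeta_t$. The same algorithm then obeys Theorem 4.3 with the extra term $2\alpha\sum_t\zeta_t$, without knowing the $\zeta_t$ (Appendix C.4).

## 5 Conclusion

In a changing environment, rewards and duels are complements. One reward per round supplies the scale, and duels carry it to the other arms. We determined the resulting minimax regret up to logarithmic factors. These are worst-case bounds, and they do not replace the gap-dependent bounds for stationary instances. Removing the logarithmic gap, handling an unknown margin, and allowing several rewards per round remain open.

## A Related Works

**Fusing absolute and relative feedback.** The two-feedback protocol, the ordering assumption and the $\alpha$-weighted regret are due to Wang et al. (2025). Zeng et al. (2026) study best arm identification with both feedback types in a generalized linear model. Kane et al. (2017) and Xu et al. (2020a,b) use comparisons to save labels in classification, regression and thresholding bandits. The idea of extending a few labels along a ranking comes from that line of work. There, the target is fixed and receives many labels, whereas here each reward function receives one.

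**Adversarial learning from ordinal feedback.** Liu et al. (2026) prove linear regret for rankings of instantaneous utilities, and recover sublinear regret when the utilities vary slowly. Corollary 2.4 is a version of their impossibility result. Cesa-Bianchi and Papini (2026) combine the total reward of a slate with the identity of a winner. Their winner is drawn with probability proportional to its reward, and this known link gives unbiased estimates.

**Ordered actions and side observations.** The closest estimator we know is that of Zuo (2026). His actions have an order known before play, and the loss is a sum of an increasing and a decreasing part. With two numerical observations, he obtains $\tilde O(\sqrt T)$ regret using a marginal-preserving sampler and telescoping. With one observation, he proves an $\Omega(\min\{\sqrt{NT},T^{2/3}\})$ lower bound. In our model the order must be bought with noisy duels after acting, and only one number is observed. Mannor and Shamir (2011) and Seldin et al. (2014) study side observations that are themselves numerical.

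**Techniques.** Smoothing an observation into a biased but optimistic estimate is familiar from convex bandits (Bubeck et al., 2017). Algorithm 1 builds on quicksort and quickselect, and on sorting with noisy or imprecise comparisons (Feige et al., 1994; Ajtai et al., 2016). The exchangeability step in Lemma 4.2 is a finite form of the mass transport principle. The averaging argument in the lower bound follows Auer et al. (2002), and the reduction from $N$ policies to blocks is standard (Slivkins, 2019, Chapter 6).

## B Proof of Lower Bound

We first check the instances (1). Consecutive levels are $\frac1{2L}$ apart, and the perturbation is at most $2\varepsilon\le\frac1{8L}$ in absolute value. Hence all means lie in $[\frac14,\frac34]$, equal types have equal means, and larger types have strictly larger means. Every round is therefore aligned if $\theta\ge\gamma$. When $L=1$ all gaps are at most $4\varepsilon$, so $\theta=\gamma(4\varepsilon)^\kappa$ also suffices.

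We use the bound $\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{16}3(x-y)^2$ for $y\in[\frac14,\frac34]$. We also use the squared Hellinger distance $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It is symmetric and jointly convex, and it is at most each of $2$, $\|P-P'\|_1$ and $\mathrm{KL}(P\|P')$.

**Proof of Lemma 2.2.** Condition on the learner's randomness. By the chain rule, it suffices to bound the divergence between the feedback laws of one round, given any history. The history fixes the pulled arm $k$ and a dueling strategy that may depend on the reward. Fix $i$, and also reveal the types of all arms other than $i$. They have the same law in both environments, and revealing them can only increase the divergence.

**Step 1. The pulled arm.** If $k=i$, reveal $z_i$ as well. The two reward means differ by at most $\varepsilon$. Given the types and the reward, the duels have the same law. The divergence is thus at most $\frac{16}3\varepsilon^2$.

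**Step 2. The other arms.** Let $k\ne i$ and $z^*=(\ell_k,+1)$. Let $G^x_z$ be the law of the duel transcript when the reward is $x$ and $z_i=z$. It is the same in both environments. Let $\bar G^x$ be its average over the $2L$ types $z$.

In environment $0$, the reward has a law $f$ that does not depend on $z_i$. In environment $i$, its mean is shifted by $\varepsilon\xi_k(\mathbb 1\{z_i=z^*\}-\frac1{2L})$. The joint laws of the reward $x$ and the transcript $y$ therefore satisfy
$$P_0(x,y)=f(x)\bar G^x(y),\qquad P_i(x,y)-P_0(x,y)=\frac{(2x-1)\varepsilon\xi_k}{2L}\big(G^x_{z^*}(y)-\bar G^x(y)\big).$$
We have $P_i(x,y)\ge\bar G^x(y)/4$. Also $G^x_{z^*}\le2L\bar G^x$, so $(\sqrt{G^x_{z^*}}+\sqrt{\bar G^x})^2\le8L\bar G^x$. Bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_0\|P_i)\le\frac{\varepsilon^2}{L^2}\sum_{x,y}\frac{(G^x_{z^*}(y)-\bar G^x(y))^2}{\bar G^x(y)}\le\frac{8\varepsilon^2}{L}\sum_{x\in\{0,1\}}H^2(G^x_{z^*},\bar G^x).\tag{5}$$

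**Step 3. Charging the duels.** Let $M_i$ be the number of duels in the round that involve arm $i$. We claim that
$$H^2(G^x_{z^*},G^x_z)\le32\,\theta^2\,\mathbb E_{G_z^x}[M_i].$$
Only duels involving $i$ have different laws under $z$ and $z^*$.

- If $\theta\le\frac14$, the chain rule gives $\mathrm{KL}(G_z^x\|G^x_{z^*})\le\frac{16}3(2\theta)^2\,\mathbb E_{G_z^x}[M_i]$.
- If $\theta>\frac14$, the two laws agree on transcripts with $M_i=0$. Their $\ell_1$ distance is thus at most $2G^x_z(M_i\ge1)\le32\theta^2\,\mathbb E_{G_z^x}[M_i]$.

This proves the claim. By convexity and $f(x)\ge\frac14$, the last sum in (5) is at most $\min\{4,\ 128\,\theta^2\,\mathbb E_{P_0}[M_i]\}$.

Now average over the revealed types and sum over $i$, using $\sum_iM_i\le2m$. One round contributes at most
$$\frac{16}3\varepsilon^2+\frac{8\varepsilon^2}L\min\{4K,\ 256\,\theta^2m\}\le2^{11}\varepsilon^2\Big(1+\frac{\min\{K,\theta^2m\}}L\Big).$$
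Summing over the $h$ rounds proves the lemma. ∎

The bound with $\min\{K,\theta^2m\}$ replaced by $K$ uses only (5) and $H^2\le2$. It therefore also holds when the transcript contains the full ranking, which is a function of the types.

**Proof of Theorem 2.3.** We first treat $h$ rounds with constant policies, where $h\ge1$ is an integer. The environment $i$ is uniform on $[K]$, and regret is measured against arm $i$.

**Step 1. Testing.** Let $W_1,\dots,W_K\ge0$ be functions of the learner's randomness and observations that sum to one. If $\frac1K\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac18$, then Pinsker's and Jensen's inequalities give
$$\frac1K\sum_i\mathbb E_i[W_i]\le\frac1K+\frac14\le\frac34.\tag{6}$$

**Step 2. Reward regret.** Take $\varepsilon=2^{-8}\rho^{(R)}(h)$, so that $h\varepsilon^2/K\le2^{-16}$. We choose $L$ and $\theta$ so that
$$\Gamma:=\frac{h\varepsilon^2}L\min\Big\{1,\frac{\theta^2m}K\Big\}\le2^{-16}.$$
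Since $\rho^{(R)}\le\varphi$, one of the two terms of $\varphi(h)$ is at least $2^7\varepsilon$.

- If $h\le(2^7\varepsilon)^{-3}$, take $L=\lfloor\frac1{16\varepsilon}\rfloor\ge\frac1{32\varepsilon}$ and $\theta=\gamma$. Then $\Gamma\le32h\varepsilon^3\le2^{-16}$. This is the only case when $m=\infty$, and it also covers the full ranking.
- Otherwise $\gamma^2mh/K\le(2^7\varepsilon)^{-(2+\beta)}$. If $\beta=1$, the same $L$ and $\theta$ give $\Gamma\le32\varepsilon^3\gamma^2mh/K\le2^{-16}$.
- In the remaining case $\beta=2\kappa>1$. Take $L=1$ and $\theta=\gamma(4\varepsilon)^\kappa$. Then $\Gamma\le\varepsilon^2(4\varepsilon)^\beta(2^7\varepsilon)^{-(2+\beta)}=2^{-14-5\beta}\le2^{-16}$.

By Lemma 2.2, the average divergence is at most $2^{-4}$. Apply (6) with $W_i$ equal to the fraction of rounds in which arm $i$ is pulled. The arm and the slate are chosen independently of the current types. Hence each pull of another arm costs $\varepsilon/2$ in expectation, and the expected reward regret is at least $h\varepsilon/8=2^{-11}h\rho^{(R)}(h)$. The expected dueling regret is zero, because the types are exchangeable.

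**Step 3. Dueling regret.** We use a second family, with $\varepsilon=\rho^{(D)}(h)/16$. In each round the arms draw independent uniform signs $\xi_j$, except that $\xi_i=+1$ with probability $\frac12+\varepsilon$ in environment $i\ge1$. Set
$$\mu(j)=\tfrac12+\tfrac14\xi_j,\qquad\nu(j,j')=\tfrac12+\tfrac14(\xi_j-\xi_{j'}).$$
These rounds are aligned. Against arm $i$, every other arm has expected reward gap and expected dueling gap $\varepsilon/2$.

To bound the divergence in one round, reveal all signs other than $\xi_i$, and reveal $\xi_i$ when arm $i$ is first pulled or dueled. Until then the feedback is independent of $\xi_i$. The round thus contributes at most $\frac{16}3\varepsilon^2\,\mathbb P_0(i\text{ is pulled or dueled})$. The number of arms pulled or dueled is at most $\min\{K,2m+1\}\le4K/(1+K/m)$. Therefore
$$\frac1K\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{64\,h\varepsilon^2}{3(1+K/m)}\le\frac1{12}.$$
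Apply (6) with $W_i$ equal to the fraction of all slate places held by arm $i$. The expected dueling regret is at least $h\varepsilon/8=2^{-7}h\rho^{(D)}(h)$, and the expected reward regret is nonnegative.

One of the two families therefore forces weighted regret at least $2^{-12}h\rho(h)$ on every learner.

**Step 4. Policies.** Let $d_0=\lfloor\log_KN\rfloor\ge1$ and $d_1=\min\{T,d_0\}$. Form $d_1$ blocks of $h=\lfloor T/d_1\rfloor$ rounds, and let all arms tie in the leftover rounds. Let $\Pi$ contain all $K^{d_1}\le N$ policies that are constant on each block, padded with duplicates. Run an independent copy of the hard family in each block.

The function $\rho$ is nonincreasing and $d_1h\ge T/2$. So the expected regret against the policy that follows the hidden arms is at least $2^{-13}T\rho(T/d_1)$. Since $\rho=1$ on $(0,1]$, this equals $2^{-13}T\rho(T/d_0)$.

Finally, $T/d_0\le2\ln K\cdot T/\ln N$, and $\rho(cx)\ge\rho(x)/\sqrt c$ for $c\ge1$. This gives the stated bound on average over the random sequences, and hence for some fixed sequence. ∎

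**Proof of Corollary 2.4.** Take $L=1$, $\varepsilon=\frac1{16}$ and $\theta=\frac12$ in (1). Without rewards, the observations have the same law in every environment. For uniform $i$, the expected regret is $T\cdot\frac\varepsilon2(1-\frac1K)\ge T/64$. ∎

## C Proof of Upper Bounds

We use the standard inequality for exponential weights. For nonnegative costs, the update (2) satisfies, for every $\pi$,
$$\sum_t\big(\langle p_t,c_t\rangle-c_t(\pi_t)\big)\le\frac{\ln N}\eta+\frac\eta2\sum_t\langle p_t,c_t^2\rangle.\tag{7}$$
It follows by applying $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, to the total weight in each round.

### C.1 RankFusion (Lemma 3.2 and Theorem 3.3)

Let $\psi(y)=1-\mu(i)$ for $y\in I_i$, and $\psi(y)=0$ for $y<0$. Then $\psi$ is nondecreasing, $Y$ is uniform on $[0,1]$, and $\mathbb E[1-X\mid Y]=\psi(Y)$. Hence
$$\mathbb E\,c(i)=\frac1{p(i)}\int_{I_i}\frac1\omega\int_{x-\omega}^x\psi(y)\,dy\,dx\le1-\mu(i),$$
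$$\mathbb E\langle p,c\rangle=\int_0^1\psi(y)\min\Big\{1,\frac{1-y}\omega\Big\}dy\ge1-\langle p,\mu\rangle-\frac\omega2.$$
Also $c\le1/\omega$ and $\langle p,c\rangle\le1$, so $\langle p,c^2\rangle\le1/\omega$. This proves the lemma.

Taking expectations in (7) gives $R_T\le T\omega/2+\sqrt{2T\ln N/\omega}$. If $\ln N\le T$, this equals $(\frac12+\sqrt2)T^{2/3}(\ln N)^{1/3}$. Otherwise the theorem follows from $R_T\le T$. ∎

### C.2 The Chain (Lemma 4.1)

We analyze the complete recursion. Different calls use independent randomness given their inputs, so the lazy execution can be viewed as revealing part of a complete one. Below, a *call* has a nonempty input, and $\mathcal U$ denotes the set left at Step 3.

**Step 1. Total slack.** A call creates at most four links, each with slack at most $2|\mathcal U|/n$. A slot in $\mathcal U$ passes to a call of size at most $\lceil(|\mathcal C|-1)/2\rceil\le|\mathcal C|/2$. Each slot therefore lies in $\mathcal U$ in at most $\log_2n$ calls. So the sizes $|\mathcal U|$ sum to at most $n\log_2n$ over all calls. Adding the closing link proves part 1.

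**Step 2. Accuracy of the tests.** Call a test *accurate* if $|\hat\nu-\nu(A_a,A_v)|<\frac12\gamma r^\kappa$. By Hoeffding's inequality, each test is inaccurate with conditional probability at most $1/(2n^3)$. There are $n$ calls, one for each pivot. Each call makes at most $2n$ tests, because $u$ at least halves between passes of the loop. The event $\mathcal F$ that some test is inaccurate thus has probability at most $1/n$.

By Definition 2.1, an accurate verdict of better or worse gives the correct strict order of the two means. An accurate verdict of undecided gives $|\nu(A_a,A_v)-\frac12|<\gamma r^\kappa$, and hence $|\mu(A_a)-\mu(A_v)|<r$.

**Step 3. Validity of the slacks.** Suppose that all tests are accurate. If $\mathcal U\ne\emptyset$, the last pass had resolution $u/n<2|\mathcal U|/n$. So all means in $\mathcal U$ are within $2|\mathcal U|/n$ of $\mu(A_v)$.

Consider a link $a\to a'$ created by this call. Then $a\notin\mathcal W$ and $a'\notin\mathcal B$. Hence $\mu(A_a)\ge\mu(A_v)$ unless $a\in\mathcal U$, and $\mu(A_{a'})\le\mu(A_v)$ unless $a'\in\mathcal U$. At most one of $a,a'$ lies in $\mathcal U$, because $v$ separates $\mathcal U_1$ from $\mathcal U_2$. Therefore $\mu(A_{a'})\le\mu(A_a)+2|\mathcal U|/n$. A slack of $1$ is always valid, so part 2 follows.

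**Step 4. Number of duels.** For $1\le u\le n$ we have $u(n/u)^{2\kappa}\le n^\beta$. One pass therefore uses
$$u\,M(u/n)\le3\gamma^{-2}n^\beta\ln(4n^3)\le7\gamma^{-2}n^\beta\lambda$$
duels. A call has at most $\lambda$ passes, so it uses at most $7\gamma^{-2}n^\beta\lambda^2$ duels.

Fix a slot, and let $\mathcal C_0=[n],\mathcal C_1,\dots$ be the calls containing it, with $\mathcal C_j=\emptyset$ after it has been a pivot. Let $\Phi_j=|\mathcal C_j|$ if all tests in $\mathcal C_0,\dots,\mathcal C_{j-1}$ were accurate, and $\Phi_j=0$ otherwise.

With probability at least $\frac12$, the pivot of $\mathcal C_j$ has at most $\frac34|\mathcal C_j|$ strictly better slots and at most $\frac34|\mathcal C_j|$ strictly worse ones. If the call's tests are also accurate, all four parts then have size at most $\frac34|\mathcal C_j|$. Hence $\mathbb E\Phi_{j+1}\le\frac78\mathbb E\Phi_j$.

Let $D=\lceil16\log_2n\rceil\le16\lambda$. Since $(7/8)^{16}<1/8$, we get $\mathbb P(\Phi_D\ge1)\le n^{-2}$. By a union bound over the slots and $\mathcal F$, with probability at least $1-2/n$ every slot lies in at most $D$ calls. The lazy execution runs only calls that contain $1$ or $\sigma(1)$. It then uses at most $32\lambda\cdot7\gamma^{-2}n^\beta\lambda^2=Q$ duels, which proves part 3. ∎

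### C.3 The Transfer (Lemma 4.2)

Define $\sigma$, the slacks and $J=A_{\sigma(1)}$ through the complete recursion, even after an abort. This does not change (4), since then $Z=0$.

The arms $A_1,\dots,A_n$ are independent with law $p$, and Algorithm 1 treats the slot labels symmetrically. So the triple $(A_a,A_{\sigma(a)},s_a)$ has the same law for every $a$. The recursion does not use $X$, so $X$ has conditional mean $\mu(A_1)$ given the arms and the whole recursion.

**Step 1. Optimism for each arm.** An abort only lowers the charge. By Lemma 4.1(2), $\mu(A_{\sigma(a)})\le\mu(A_a)+s_a+\mathbb 1_{\mathcal F}$ for all $a$. Since $\sigma$ is a permutation,
$$\begin{aligned}\mathbb E\big[Z\,\mathbb 1\{J=i\}\big]&\le\frac1n\sum_a\mathbb E\big[(2-\mu(A_a)-s_a)\,\mathbb 1\{A_{\sigma(a)}=i\}\big]\\&\le\frac1n\,\mathbb E\Big[(2-\mu(i)+\mathbb 1_{\mathcal F})\sum_a\mathbb 1\{A_a=i\}\Big]\\&\le p(i)\Big(2-\mu(i)+\frac1n\Big).\end{aligned}$$
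The last step uses $\mathbb P(\mathcal F\mid A_1,\dots,A_n)\le1/n$. Thus $\mathbb E\,g^{(R)}(i)\le2-\mu(i)+1/n$.

**Step 2. Accuracy on average.** Symmetry and Lemma 4.1(1) give $\mathbb E s_1\le(1+8\log_2n)/n$. An abort has probability at most $2/n$ and removes a charge of at most $2$. Hence
$$\mathbb E\langle p,g^{(R)}\rangle=\mathbb EZ\ge2-\langle p,\mu\rangle-\frac{5+8\log_2n}n.$$
Together with Step 1, this gives bias at most $(6+8\log_2n)/n\le8\lambda/n$.

**Step 3. Second moment.** By symmetry, $\mathbb P(J=i)=\frac1n\mathbb E\sum_a\mathbb 1\{A_{\sigma(a)}=i\}=p(i)$. Since $\sigma(1)\ne1$, the event $J=i$ requires a companion equal to $i$. So $\mathbb P(J=i\mid k_t)\le np(i)$.

The recipients of different transfers are independent given $k_t$. For $j\ne j'$ it follows that
$$\mathbb P(J_j=J_{j'}=i)=\mathbb E\big[\mathbb P(J=i\mid k_t)^2\big]\le np(i)^2.$$
As $Z\le2$, we obtain $\mathbb E\,g^{(R)}(i)^2\le\frac4{qp(i)}+4n$. Multiplying by $p(i)$ and summing over $i$ gives $4K/q+4n$. ∎

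### C.4 ChainFusion (Theorem 4.3)

Write $h=T/\ln N$ and $\varphi=\varphi(h)$. Suppose first that $h\le1+K/m$. Then $h\le2$ or $h\le2K/m$, so $\rho^{(D)}(h)=1$ and $\rho^{(R)}(h)\ge\frac12$. The theorem follows from $R_T\le T$. Assume from now on that $h>1+K/m$.

**Step 1. The dueling estimate.** Let $\nu(i,p)=\sum_jp(j)\nu(i,j)$. Then $\mathbb E\,g^{(D)}(i)=1-\nu(i,p)$, and antisymmetry gives $\mathbb E\langle p,g^{(D)}\rangle=\frac12$. Hence
$$\mathbb E\big[\langle p,g^{(D)}\rangle-g^{(D)}(i)\big]=\nu(i,p)-\tfrac12.$$
This is the round's expected dueling regret against arm $i$, because every entry of the slate has law $p$. Independence of the pairs gives $\mathbb E\,g^{(D)}(i)^2\le1+1/(m'p(i))$, so $\mathbb E\langle p,(g^{(D)})^2\rangle\le V^{(D)}$.

**Step 2. Regret in terms of the estimates.** The null and bandit estimates satisfy Definition 3.1 with the listed parameters by direct computation. The transfer estimate does so by Lemma 4.2. Minkowski's inequality gives $\mathbb E\langle p_t,c_t^2\rangle\le V$. Taking expectations in (7),
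$$\frac{R_T}T\le\alpha b+\sqrt{\frac{2V}h}\le\alpha\Big(b+\sqrt{2V^{(R)}/h}\Big)+2(1-\alpha)\rho^{(D)}(h).\tag{8}$$

**Step 3. The selected estimate.** Let $E$ be the smallest available value of $b+\sqrt{2V^{(R)}/h}$. The null estimate gives $E\le3$, and the bandit estimate gives $E\le\sqrt{2K/h}$. It remains to show that $E\le101\log_2^{3/2}(2T)\,\varphi$. This is immediate if $\varphi>\frac12$.

Otherwise $n\ge2$ and $\frac1{2\varphi}\le n\le\frac1\varphi$. The definition of $\varphi$ gives $h\varphi^3\ge1$ and $K/(\gamma^2m)\le h\varphi^{2+\beta}$. Therefore
$$n\le h\varphi^2,\qquad\frac{KQ}m\le224\,\lambda^3h\varphi^2 .$$

- If $m<2Q$, then $K<448\lambda^3h\varphi^2$. The bandit estimate gives $E\le30\lambda^{3/2}\varphi$.
- If $m\ge2Q$, then $q\ge m/(4Q)$. The transfer estimate has $b\le16\lambda\varphi$ and $V^{(R)}\le16KQ/m+4n\le3588\lambda^3h\varphi^2$. This gives $E\le101\lambda^{3/2}\varphi$.

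Finally, $2\le n\le h^{1/3}\le(2T)^{1/3}$ implies $n\le T$, so $\lambda\le\log_2(2T)$. Substituting into (8) proves the theorem. ∎

For misaligned feedback, apply Lemma 4.1 to $\mu_t'$. Parts 1 and 3 are unchanged, and part 2 holds for $\mu_t$ with $s_a+2\zeta_t$ in place of $s_a$. Part 2 enters only in Step 1 of Appendix C.3, so the bias in round $t$ grows by at most $2\zeta_t$.
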